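# Approximating the Worst-Case Operating Cost of Potential-Based Networks with Controllable Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust design of potential-based networks with controllable elements requires two checks of a candidate network: whether every load can be transported, and what the most expensive load costs. We ask how much harder the second check is than the first. Throughout, the network is robust feasible, operating cost is linear, and no controllable element lies on a cycle. If $k$ elements have a positive price, then $k$ feasibility problems determine the worst-case operating cost up to a factor of $k$. A factor of $k^{1-\varepsilon}$ is NP-hard to achieve, even on linear networks whose feasibility problems are solvable in polynomial time. Our main result is a polynomial-time approximation scheme for tree-shaped gas and DC networks with box uncertainty, provided that the load does not affect which elements reach their activation thresholds. In this setting, there is no fully polynomial scheme unless P = NP, and choosing optimal pipe diameters is $\Sigma_2^p$-hard. Without the condition on the thresholds, even trees admit no constant-factor approximation unless FPT = W[1].

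*2020 Mathematics Subject Classification.* 90C17, 90C35, 90C60, 68W25.

*Key words and phrases.* Robust optimization, Potential-based flows, Operating cost, Approximation scheme, Computational complexity.

## 1. Introduction

Compressors, pumps, and control valves allow a utility network to serve loads that its pipes alone could not serve. They also cause cost whenever they run. If supply and demand are uncertain, a planner therefore has to know both that every load can be transported and how expensive this can become.

In this paper, we study the second quantity in the model of Rolsing and Thürauf [14]. Their exact algorithm for adjustable robust network design assumes that no controllable element lies on a cycle. It first searches for a *pressure scenario*, i.e., a load that violates the potential bounds. If there is none, it searches for an *operational scenario*, i.e., a load of maximum operating cost. Both searches are bilevel problems of nearly the same form. In the experiments, the second one is the cheaper: for the enhanced method, the median shares of the runtime are 32.76 % and 4.63 %. The explanation suggested in [14, Remark 14] is that pressure scenarios tend to be expensive as well. We ask how far this explanation reaches, and whether the cost is easy to compute whenever feasibility is easy to check.

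For networks without controllable elements, robust feasibility reduces to maximizing flows and pairwise potential differences [8, 18]. Under interval uncertainty, this takes polynomial time for linear potential functions and for trees [8, 13], whereas the problem is coNP-hard for general gas networks [17]. On trees, one even obtains a compact mixed-integer linear model for robust arc sizing [13].

With controllable elements outside of cycles, Aßmann, Liers, and Stingl [1] optimize controls that are fixed before the load is known. Plein et al. [10] let the controls adapt and derive single-level formulations of the feasibility problem. Sundar et al. [16] reduce feasibility to two scenarios in a model with unlimited supply. Worst-case recourse problems have also been studied for linear flows, covering problems, and general linear programs [2, 4, 11, 12]. For the worst-case operating cost of potential-based networks, however, we know of no approximation guarantee and no result that separates it from feasibility. Our contributions are the following.

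First, we bound the cost from both sides by feasibility problems. Let $k$ be the number of elements with a positive price. For each of them, we disable all elements that are at least as expensive and compute a pressure scenario. The best of these loads is within a factor of $k$ of the worst case, for all potential functions and all compact uncertainty sets (Theorem 3). This is essentially optimal, since a factor of $k^{1-\varepsilon}$ is NP-hard to achieve in a class in which the feasibility problems reduce to linear programs (Theorem 4).

Second, we give a polynomial-time approximation scheme (PTAS) for trees with box uncertainty and a power law of fixed integer exponent (Theorem 11). It requires the activation thresholds to be *nonbinding*, i.e., each element is available either for all loads or for none. The number of sources, the flow directions, the prices, and the bounds are arbitrary. The difficulty is that the cost is a difference of large potentials, so that a small change of the load can remove it entirely. We handle this by measuring every flow from its extreme value and by locating two nodes at which rounding errors can be absorbed cheaply. Rounded dynamic programming and the enumeration of a few large items are classical ideas from knapsack problems [6, 7].

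Third, we determine the limits of this scheme. Under its assumptions, there is no fully polynomial scheme (FPTAS) unless P = NP. Moreover, operating cost turns robust arc sizing from a problem in NP into a $\Sigma_2^p$-hard one (Theorem 13). With binding thresholds, no constant factor is achievable on trees unless FPT = W[1] (Theorem 14). Table 1 collects these results.

*Table 1. Approximability of the worst-case operating cost under box uncertainty.*

| | Nonbinding thresholds | Arbitrary thresholds |
|---|---|---|
| Trees, fixed integer exponent | PTAS; no FPTAS unless P = NP | No constant factor unless FPT = W[1] |
| Meshed networks, linear potentials | No constant factor under the exponential time hypothesis | No factor $k^{1-\varepsilon}$ unless P = NP |

Section 2 states the problem, and Section 3 relates it to pressure scenarios. The approximation scheme is developed in Section 4. Section 5 contains the hardness results for trees.

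## 2. Problem Statement

Section 2.1 recalls the network model of [10, 14]. Section 2.2 defines the worst-case operating cost.

**2.1. Potential-Based Networks with Controllable Elements.** Let $G=(V,A)$ be a weakly connected directed multigraph. Its arcs are pipes $A^{\mathrm{pi}}$ and controllable elements $A^{\mathrm{act}}$. We set $\sigma_a=1$ if the element $a$ is a compressor and $\sigma_a=-1$ if it is a control valve. We write $x(S):=\sum_{i\in S}x_i$ and $[x]_+:=\max\{x,0\}$.

A load is a vector $d\in\mathbb R^V$ with $d(V)=0$, in which positive entries are withdrawals. It is transported by flows $q$, potentials $\pi$, and controls $\Delta$ if

$$q(\delta^{\mathrm{in}}(v))-q(\delta^{\mathrm{out}}(v))=d_v,\qquad v\in V,\tag{1a}$$

$$\pi_u-\pi_v=\Phi_a(q_a),\qquad a=(u,v)\in A^{\mathrm{pi}},\tag{1b}$$

$$\pi_v-\pi_u=\sigma_a\Delta_a,\qquad a=(u,v)\in A^{\mathrm{act}},\tag{1c}$$

$$0\le\Delta_a\le\Delta_a^+,\quad \Delta_a=0\ \text{ if } q_a\le m_a,\qquad a\in A^{\mathrm{act}},\tag{1d}$$

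$$\pi^-\le\pi\le\pi^+,\qquad q^-\le q\le q^+.\tag{1e}$$

Here, $m_a\ge0$ is the activation threshold, and $\Phi_a$ is continuous, strictly increasing, and odd. We speak of a *power law with exponent $r$* if

$$\Phi_a=\Lambda_a\Phi,\qquad \Phi(q):=\operatorname{sgn}(q)|q|^r,\qquad \Lambda_a>0.$$

Gas networks have $r=2$, and lossless DC networks have $r=1$. The following assumption of [14] is in force throughout.

**Assumption 1.** *Every controllable element is a bridge of $G$.*

The load then determines a unique flow $q(d)$ that does not depend on the controls [10, Theorem 4.2], [14, Theorem 1]. Hence, the available range of an element is a function of the load:

$$\bar\Delta_a(d):=\begin{cases}\Delta_a^+,&q_a(d)>m_a,\\0,&\text{otherwise.}\end{cases}$$

**2.2. Worst-Case Operating Cost.** Let $U$ be a nonempty compact set of loads. We consider a *robust feasible* network, i.e., System (1) is solvable for all $d\in U$. The flow bounds then play no further role, and we choose them sufficiently large in all constructions. For prices $w\in\mathbb R_{\ge0}^{A^{\mathrm{act}}}$, let

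$$c(d):=\min\{w^\top\Delta:(q,\pi,\Delta)\text{ satisfies (1)}\},\qquad \psi:=\sup_{d\in U}c(d).\tag{2}$$

The value $\psi$ is that of Problem (20) in [14]. We denote by $k$ the number of elements with $w_a>0$.

We call $U$ a *box* if $U=\{d:d^-\le d\le d^+,\ d(V)=0\}$. The thresholds are *nonbinding* if $\bar\Delta(d)$ is constant on $U$. This holds, for example, if $m=0$, the network is a tree directed away from a single source, and every other leaf has a positive withdrawal.

In algorithmic statements, all data are rational and encoded in binary. To approximate $\psi$ within a factor $\rho\ge1$ means to compute a number in $[\psi/\rho,\psi]$. We address three questions:

i. What do feasibility problems reveal about $\psi$?

ii. How well can $\psi$ be approximated on trees?

iii. What do the operating cost and the thresholds add to the complexity?

## 3. Bounds from Pressure Scenarios

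We express both feasibility and cost in terms of paths in Section 3.1. Sections 3.2 and 3.3 then answer Question i.

**3.1. Path Representation.** Fix a spanning tree $T$ of $G$, which contains all controllable elements. A *path* $P$ leads through $T$ from a node $u$ to a node $v$, where $u=v$ is allowed. It may traverse arcs in either direction, and $e^P\in\{0,\pm1\}^T$ denotes its signed incidence vector. We define

$$R(P):=\{a\in A^{\mathrm{act}}:\sigma_ae^P_a=1\},\qquad g_P(d):=\pi_v^--\pi_u^++\sum_{a\in T\cap A^{\mathrm{pi}}}e^P_a\,\Phi_a(q_a(d)).$$

Thus, $R(P)$ contains the elements that can raise the potential along $P$, and $g_P(d)$ is the deficit they have to cover. The next lemma is the pairwise form of the feasibility conditions; see also [1, 10].

**Lemma 1.** *Let $d\in U$ and $\Delta'\ge0$. Constraints (1b) and (1c) with $q=q(d)$ have a solution with $0\le\Delta\le\Delta'$ and $\pi^-\le\pi\le\pi^+$ if and only if $g_P(d)\le\Delta'(R(P))$ for every path $P$.*

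*Proof.* A pipe outside of $T$ closes a cycle of pipes, so its equation follows from those on $T$. We eliminate $\Delta$ and add a ground node of potential zero. All remaining constraints bound differences of potentials. Such a system is solvable if and only if its constraint digraph has no negative cycle. A simple cycle that avoids the ground node uses one arc in both directions and has length $0$ or $\Delta'_a$. Every other simple cycle corresponds to a path $P$ and has length $\Delta'(R(P))-g_P(d)$. □

Problem (11) of [14] computes the worst case of the least total amount by which the lower and upper potential bounds have to be relaxed. By Lemma 1, its value is

$$\varphi=\sup_{d\in U}\ \max_P\Big(g_P(d)-\sum_{a\in R(P)}\bar\Delta_a(d)\Big).\tag{3}$$

For the cost, we use the dual flow problem of [14, Section 4.1], written on $T$. For $\alpha\in\mathbb R^T$, let $b_v(\alpha)$ be the net inflow at $v$, and let $h_v(b):=\min\{b\pi_v^-,b\pi_v^+\}$. We define

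$$L(\alpha,d):=\sum_{a\in T\cap A^{\mathrm{pi}}}\alpha_a\Phi_a(q_a(d))-\sum_{a\in A^{\mathrm{act}}}\bar\Delta_a(d)[\sigma_a\alpha_a-w_a]_++\sum_{v\in V}h_v(b_v(\alpha)).\tag{4}$$

A family of nontrivial paths is *conformal* if no arc is used in both directions and no node is both a start and an end of paths in the family.

**Lemma 2.** *For $d\in U$, we have $c(d)=\max_\alpha L(\alpha,d)$. The maximum is attained by some $\alpha=\sum_{P\in\mathcal P}f_Pe^P$ with $f>0$ and a conformal family $\mathcal P$ of at most $k$ paths. If $w$ is integral, then $f$ can be chosen integral with $f_P\le\|w\|_1$.*

*Proof.* For fixed $d$, the value $c(d)$ is that of a feasible linear program with bounded variables. Dualizing (1b) and (1c) on $T$ gives the Lagrangian dual function (4), which proves the first claim.

Decompose a maximizer into a conformal family $\mathcal P$. For all $f\ge0$,

$$L\Big(\sum_{P\in\mathcal P}f_Pe^P,d\Big)=\sum_{P\in\mathcal P}f_Pg_P(d)-\sum_{a\in A^{\mathrm{act}}}\bar\Delta_a(d)\Big[\sum_{P:\,a\in R(P)}f_P-w_a\Big]_+.\tag{5}$$

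The terms with $w_a=0$ are linear in $f$. Maximizing (5) is therefore a linear program in nonnegative variables $f$ and $s$ with the $k$ constraints $\sum_{P:\,a\in R(P)}f_P-s_a\le w_a$. A basic optimal solution has at most $k$ positive entries. The arc-path incidence matrix is a network matrix, so the constraint matrix is totally unimodular [15, Chapter 19]. The inverse of a basis thus has entries in $\{0,\pm1\}$, which gives the last claim. □

**3.2. A Two-Sided Bound.** For $a\in A^{\mathrm{act}}$, let $\varphi_a$ be the value (3) after setting $\Delta_b^+:=0$ for all $b$ with $w_b\ge w_a$. It measures the worst violation that remains if only elements cheaper than $a$ may run.

**Theorem 3.** *For arbitrary potential functions, thresholds, and compact $U$,*

$$\max_{a\in A^{\mathrm{act}}}w_a[\varphi_a]_+\ \le\ \psi\ \le\ \sum_{a\in A^{\mathrm{act}}}w_a[\varphi_a]_+ .$$

*In particular, at most $k$ problems of type (3) determine $\psi$ up to a factor of $k$.*

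*Proof.* Let $d\in U$, and let $\Delta$ be an optimal control. By Lemma 1, every path satisfies $g_P(d)\le\Delta(R(P))$. Hence,

$$w_a\Big(g_P(d)-\sum_{b\in R(P):\,w_b<w_a}\bar\Delta_b(d)\Big)\le w_a\sum_{b:\,w_b\ge w_a}\Delta_b\le c(d).\tag{6}$$

Taking the supremum over $d$ and $P$ proves the lower bound.

For the upper bound, let $\Delta'_b:=\min\{\bar\Delta_b(d),[\varphi_b]_+\}$ and consider a path $P$. If $\Delta'$ agrees with $\bar\Delta(d)$ on $R(P)$, then $g_P(d)\le\Delta'(R(P))$ by robust feasibility. Otherwise, let $a$ be a cheapest element of $R(P)$ with $\Delta'_a<\bar\Delta_a(d)$. The definition of $\varphi_a$ gives

$$\Delta'(R(P))\ge\varphi_a+\sum_{b\in R(P):\,w_b<w_a}\bar\Delta_b(d)\ge g_P(d).$$

By Lemma 1, some feasible control is at most $\Delta'$, and thus $c(d)\le\sum_aw_a[\varphi_a]_+$. □

By (6), a load that attains $\varphi_a$ costs at least $w_a\varphi_a$. In this sense, pressure scenarios are indeed expensive, provided that they are computed for the right modified networks.

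**3.3. Optimality of the Factor.** We next show that easy feasibility problems do not give much more.

**Theorem 4.** *Consider networks with linear potential functions, box uncertainty, and at most four controllable elements on every path. In this class, (3) can be computed in polynomial time, so that $\psi$ can be approximated within a factor of $k$. For every fixed $\varepsilon\in(0,1)$, approximating $\psi$ within $k^{1-\varepsilon}$ is NP-hard, even if all thresholds are zero and all prices are zero or one.*

*Proof.* The flow $q(d)$ is linear in $d$. For every path $P$ and every $I\subseteq R(P)$, we maximize $g_P(d)-\Delta^+(R(P)\setminus I)$ over all $d\in U$ with $q_a(d)\le m_a$ for $a\in I$. The largest value of these $O(|V|^2)$ linear programs is (3).

For the hardness, let $F$ be a simple graph with $N$ vertices, none of them isolated, and let $\omega:=1/(8N^2)$. We create a source $s$ with fixed potential $2$ and injection in $[0,N]$. For each vertex $i$, we add a node $p_i$ and a pipe $(s,p_i)$ with $\Lambda=1$. For each edge $ij$, we add a pipe $(p_i,p_j)$ with $\Lambda=1/\omega$.

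At $p_i$, we attach a compressor $(p_i,u_i)$ of price $0$, followed by a compressor $(u_i,v_i)$ of price $1$. Both have range $1$ and threshold $0$. The node $u_i$ injects one unit, and $v_i$ withdraws $1+x_i$ with $x_i\in[0,1]$. The lower potential bound of $v_i$ is $2-\omega(\deg i-\frac12)$. All remaining lower bounds are $0$, and all upper bounds are $2$. Thus, $k=N$.

The drops $\ell_i:=\pi_s-\pi_{p_i}$ satisfy

$$(1+\omega\deg i)\,\ell_i=x_i+\omega\sum_{j\sim i}\ell_j.\tag{7}$$

Considering a largest and a smallest drop shows $0\le\ell_i\le1$. The priced compressor is always available, so the network is robust feasible. The free compressor is available if and only if $x_i>0$. Therefore,

$$c(d)=\sum_{i:\,x_i=0}\big[\ell_i-\omega(\deg i-\tfrac12)\big]_+ .$$

Let $x_i=0$. Then (7) gives $\ell_i\le\omega\deg i\le\frac18$, so the $i$th term is at most $\omega/2$. If a neighbor $j$ also has $x_j=0$, then $\ell_i\le\omega(\deg i-\frac78)$, and the term vanishes. If all neighbors have $x_j=1$, then

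$$\ell_i\ge\frac{\omega\deg i}{(1+\omega N)^2}\ge\omega(\deg i-\tfrac14),$$

and the term is at least $\omega/4$. Consequently, $\psi$ lies between $\omega/4$ and $\omega/2$ times the independence number of $F$. This number is NP-hard to approximate within $N^{1-\varepsilon'}$ for every $\varepsilon'>0$ [19], and the claim follows. □

**Remark 5** (Nonbinding Thresholds). Meshed networks remain hard if no threshold is ever crossed. Build the pipes above for the graph obtained by subdividing every edge of $F$ once. An original vertex $i$ now withdraws $x_i\in[0,1]$ at $p_i$, and the injection at $s$ lies in $[0,B]$ for an integer $B$. A subdividing vertex $e$ injects one unit at $p_e$, which passes through a priced compressor and is withdrawn at $v_e$.

The cost is now convex in $x$ and hence maximal at a binary vector. By the estimates above, $e$ contributes between $\omega/4$ and $\omega/2$ if both of its ends are selected, and nothing otherwise. Thus, $\psi$ determines the maximum number of edges on $B$ vertices up to a factor of two. Under the exponential time hypothesis, this number has no constant-factor approximation in polynomial time [9].

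## 4. An Approximation Scheme for Tree-Shaped Networks

We now answer Question ii under the following assumption.

**Assumption 2.** *The graph is a tree, $U$ is a box, the thresholds are nonbinding, and the pipes follow a power law with a fixed integer exponent $r\ge1$.*

We begin with some normalizations.

- Elements that are never available receive range zero, so that $\bar\Delta(d)=\Delta^+$.
- After scaling, $w$, $d^-$, and $d^+$ are integral.
- A node of degree larger than three is replaced by a path of copies with the same potential bounds. The copies are joined by pipes with $\Lambda_a=0$, and one of them keeps the load. Since (1a) alone determines the flow on a tree, this affects neither $c$ nor Lemmas 1 and 2.

Let $n$ be the resulting number of nodes. For $d^-\le d\le d^+$, we set

$$y(d):=d-d^-,\qquad z(d):=d^+-d.$$

On $U$, the entries of these vectors sum to the constants $Y:=-d^-(V)$ and $Z:=d^+(V)$, respectively. We assume $k,Y,Z\ge1$, because otherwise $\psi=0$ or $U$ is a single point. For a rational accuracy $\varepsilon\in(0,1)$, let

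$$C:=4\cdot6^{r-1},\qquad K:=\lceil4/\varepsilon\rceil,\qquad\delta:=\frac{\varepsilon}{10Ck}.\tag{8}$$

Section 4.1 identifies quantities that may be rounded. Section 4.2 deals with the balance equation $d(V)=0$, and Section 4.3 presents the algorithm.

**4.1. Shortfalls.** Deleting an arc splits $V$ into two sets, which we call its *sides*. The flow into a side $S$ equals $d(S)$ and is at most $\bar q_S:=\min\{d^+(S),-d^-(V\setminus S)\}$. For $d\in U$ with $y=y(d)$ and $z=z(d)$, we define the *shortfall*

$$t_S(d):=\bar q_S-d(S)=\min\{z(S),\,y(V\setminus S)\}.\tag{9}$$

Along one path, all shortfalls can vanish at once. This fact also underlies the scenarios of [13].

**Lemma 6.** *For every path $P$, there is a load $d\in U$ with $t_S(d)=0$ for all sides $S$ that $P$ enters.*

*Proof.* These sides form a chain, so we can order the nodes such that each of them is an initial segment. Starting from $d^-$, raise the entries to their upper bounds in this order until $d(V)=0$. Every initial segment $S$ then has $z(S)=0$ or $y(V\setminus S)=0$. □

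Together with Lemma 1, this shows that robust feasibility can be checked in polynomial time under Assumption 2.

For any nonnegative vector $t$ indexed by the sides, let $\hat L(\alpha,t)$ be obtained from (4) by replacing the term of each pipe $a$ with

$$|\alpha_a|\,\Lambda_a\,\Phi(\bar q_S-t_S),$$

where $S$ is the side of $a$ that $\alpha_a$ enters. Then $\hat L(\alpha,t(d))=L(\alpha,d)$ for $d\in U$, and $\hat L$ is nonincreasing in $t$. Relative errors in the shortfalls turn out to be harmless.

**Lemma 7.** *Let $\alpha$ be a nonnegative combination of at most $k$ conformal paths, and let $\gamma\in[0,1]$. Suppose that $t,t'\ge0$ satisfy $\hat L(\alpha,t)\ge0$ and $t'_S\le(1+\gamma)t_S$ for all sides that $\alpha$ enters. Then*

$$\hat L(\alpha,t')\ge\hat L(\alpha,t)-C\gamma k\psi.$$

*Proof.* Write $\alpha=\sum_Pf_Pe^P$. The pipe and node terms are additive over conformal paths, and $[\,\cdot-w_a]_+$ is superadditive on $\mathbb R_{\ge0}$. By Lemmas 2 and 6,

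$$\hat L(\alpha,0)\le\sum_P\hat L(f_Pe^P,0)\le k\psi.\tag{10}$$

Next, let $q\in\mathbb R$, $s\ge0$, and $M:=\max\{|q|,|q-s|\}$, so that $s\le2M$. On the interval $[q-(1+\gamma)s,\,q-s]$, we have $\Phi'\le r(3M)^{r-1}$. On the quarter of $[q-s,q]$ next to an endpoint of modulus $M$, we have $\Phi'\ge r(M/2)^{r-1}$. Hence,

$$\Phi(q-s)-\Phi(q-(1+\gamma)s)\le C\gamma\,\big(\Phi(q)-\Phi(q-s)\big).$$

Summing over the pipes yields $\hat L(\alpha,t)-\hat L(\alpha,t')\le C\gamma\,(\hat L(\alpha,0)-\hat L(\alpha,t))$. Now apply (10). □

**4.2. Restoring the Balance.** By (9), shortfalls are formed from sums of nonnegative numbers, which are easy to approximate. The balance equation, in contrast, has to hold exactly. We therefore look for one node whose load may be lowered and one whose load may be raised.

By Lemma 2, $c$ is a maximum of finitely many continuous functions. Let $d^*$ attain $\psi$, write $y^*:=y(d^*)$ and $z^*:=z(d^*)$, and let $\alpha^*=\sum_{P\in\mathcal P}f_Pe^P$ be an integral maximizer from Lemma 2. We assign to each path the *share*

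$$s_P:=f_Pg_P(d^*)-\sum_{a\in R(P)}\frac{f_P}{|\alpha^*_a|}\,\Delta_a^+\,[\,|\alpha_a^*|-w_a]_+ .$$

By (5), the shares sum to $\psi$. For $\mathcal K\subseteq\mathcal P$, let $\alpha^{\mathcal K}:=\sum_{P\in\mathcal K}f_Pe^P$. Since $[x-w_a]_+/x$ is nondecreasing in $x>0$,

$$L(\alpha^{\mathcal K},d^*)\ge\sum_{P\in\mathcal K}s_P.\tag{11}$$

Applying (11) to $\mathcal P\setminus\{P\}$ shows that $s_P\ge0$.

For $H\subseteq V$, let $d^H$ agree with $d^+$ on $H$ and with $d^-$ elsewhere. We call $d^H$ an *anchor* if $H$ or $V\setminus H$ is a union of at most $K$ sides, possibly of none. There are $n^{O(K)}$ anchors. The *scales* are the numbers

$$\eta_i:=2^{-i-1}\delta\min\{Y,Z\},\qquad i=0,1,\dots,$$

up to and including the first one that is at most $\delta^2/(4n)$. Their number is polynomial.

**Lemma 8.** *Either some anchor $d^H\in U$ satisfies $c(d^H)\ge(1-\varepsilon)\psi$, or there are an anchor $d^H$, a scale $\eta$, nodes $j^-,j^+$, and a family $\mathcal K\subseteq\mathcal P$ with the following properties:*

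(a) $\|d^*-d^H\|_1\le4n\eta/\delta$.

(b) $y^*_{j^-}\ge\eta$ *and* $z^*_{j^+}\ge\eta$.

(c) $L(\alpha^{\mathcal K},d^*)\ge(1-2/K)\psi$.

(d) *Let $S$ be a side that $\alpha^{\mathcal K}$ enters. If $j^-\in S$, then $z^*(S)\ge\eta/\delta$. If $j^+\notin S$, then $y^*(V\setminus S)\ge\eta/\delta$.*

*Proof.* Fix a scale $\eta$, and call a side *high* if $z^*(S)<\eta/\delta$. Any two sides of a tree are nested, are disjoint, or cover $V$. Two high sides cannot cover $V$, because $2\eta/\delta\le Z$. Hence, the maximal high sides are pairwise disjoint.

We call a node $j$ *lowerable* if $y_j^*\ge\eta$ and the paths that end in a high side containing $j$ have a total share of at most $\psi/K$. Suppose that no node is lowerable. Then every node with $y^*_j\ge\eta$ lies in a maximal high side in which paths of total share larger than $\psi/K$ end. There are fewer than $K$ such sides. Their union $H$ defines an anchor with

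$$\|d^*-d^H\|_1=z^*(H)+y^*(V\setminus H)\le n\eta/\delta+n\eta\le2n\eta/\delta.\tag{12}$$

Symmetrically, a side is *low* if $y^*(S)<\eta/\delta$. A node $j$ is *raisable* if $z_j^*\ge\eta$ and the paths that start in a low side containing $j$ have a total share of at most $\psi/K$. If no node is raisable, the same argument gives an anchor within distance $2n\eta/\delta$ of $d^*$, now with $V\setminus H$ being a union of sides. We call the scale *good* if it has both a lowerable and a raisable node.

Suppose first that no scale is good. The smallest scale then yields an anchor with $\|d^*-d^H\|_1\le\delta/2$. The integer $d^H(V)$ has modulus less than one, so $d^H\in U$. Each entry of $y(d^H)$ and $z(d^H)$ is a nonnegative integer within $\delta/2$ of the corresponding entry of $y^*$ or $z^*$. It is therefore at most $1+\delta$ times that entry. By (9), $t(d^H)\le(1+\delta)t(d^*)$, and Lemma 7 gives

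$$c(d^H)\ge L(\alpha^*,d^H)\ge(1-Ck\delta)\psi\ge(1-\varepsilon)\psi.$$

Otherwise, let $\eta$ be the largest good scale. If $\eta=\eta_0$, then one of the anchors $d^-$ and $d^+$ has distance $\min\{Y,Z\}=2\eta/\delta$ from $d^*$. If not, the scale $2\eta$ is not good and yields an anchor within distance $4n\eta/\delta$. This proves (a).

Let $j^-$ be lowerable and $j^+$ be raisable, which gives (b). We remove from $\mathcal P$ the paths that end in a high side containing $j^-$ and those that start in a low side containing $j^+$. The remaining family $\mathcal K$ satisfies (c) by (11). Finally, a path that enters $S$ ends in $S$ and starts in $V\setminus S$, which proves (d). □

**4.3. Algorithm.** We enumerate all *guesses* $(d^H,\eta,j^-,j^+)$. For a fixed guess, let $\mu:=\eta/(8n)$ and $\theta:=1+\delta/(2n)$, so that $\theta^n\le1+\delta$.

We first discretize the loads. Divide $[d_v^-,d_v^+]$ into $\lceil\max\{2/\delta,\,(d_v^+-d_v^-)/\mu\}\rceil$ equal parts. Let $D_v$ contain the division points, endpoints included, within distance $5n\eta/\delta$ of $d^H_v$. At $j^-$, we keep only points that are at least $\eta/2$ above the lower bound. At $j^+$, we keep only points that are at least $\eta/2$ below the upper bound. Either there are $\lceil2/\delta\rceil$ parts or each part has length at least $\mu/2$. Thus, $|D_v|=O(n^2/\delta)$.

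For $d'\in\prod_vD_v$, we replace the balance equation by the test

$$\Big|\,d^H(V)+\mu\sum_{v\in V}\Big\lfloor\frac{d'_v-d^H_v}{\mu}\Big\rfloor\Big|\le\frac\eta4.\tag{13}$$

All partial sums of these integers have modulus $O(n^3/\delta)$. To leave room for a later correction, let $\hat y$ be $y(d')$ with $\eta/2$ added at $j^+$, and let $\hat z$ be $z(d')$ with $\eta/2$ added at $j^-$.

We next discretize the sums in (9). Let $\Gamma$ consist of zero and all integer powers of $\theta$ between $\min\{\delta,\mu\}/4$ and $4(Y+Z+k\|w\|_1)$. This set has polynomial size. A side $S$ of an arc consists of an end node $v$ of that arc and at most two sides $S_i$ of the other arcs at $v$. We call estimates $\tilde y_S,\tilde z_S\in\Gamma$ *consistent* if

$$\tilde y_S\ge\hat y_v+\sum_i\tilde y_{S_i},\qquad\tilde z_S\ge\hat z_v+\sum_i\tilde z_{S_i}\tag{14}$$

for all sides $S$. A *configuration* consists of a vector $d'\in\prod_vD_v$ that satisfies (13), together with consistent estimates. Its shortfalls are $\tilde t_S:=\min\{\tilde z_S,\tilde y_{V\setminus S}\}$.

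**Lemma 9.** *From every configuration, one can compute a load $d\in U$ with $t(d)\le\tilde t$. For a guess as in Lemma 8, some configuration satisfies $\hat L(\alpha^{\mathcal K},\tilde t)\ge(1-2/K-4Ck\delta)\psi$.*

*Proof.* By (13), $|d'(V)|\le\eta/4+n\mu<\eta/2$. We remove a positive imbalance by lowering the entry of $j^-$, and a negative one by raising the entry of $j^+$. The result $d$ belongs to $U$ and satisfies $y(d)\le\hat y$ and $z(d)\le\hat z$. Induction on $|S|$ in (14) gives $\tilde y_S\ge\hat y(S)$ and $\tilde z_S\ge\hat z(S)$. Hence, $t(d)\le\tilde t$ by (9).

For the second claim, move each $d^*_v$ toward the nearer end of its interval until it reaches a division point $d'_v$. The move is at most $\mu$. By (a) and (b), we have $d'_v\in D_v$. Moreover, the left-hand side of (13) is at most $2n\mu=\eta/4$.

The smaller of $y_v^*$ and $z^*_v$ does not increase. The larger one is at least $(d_v^+-d_v^-)/2$ and increases by at most $\delta(d_v^+-d_v^-)/2$. Thus, $y(d')\le(1+\delta)y^*$ and $z(d')\le(1+\delta)z^*$. By (d), every side $S$ that $\alpha^{\mathcal K}$ enters satisfies

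$$\hat z(S)\le(1+\tfrac32\delta)\,z^*(S),\qquad\hat y(V\setminus S)\le(1+\tfrac32\delta)\,y^*(V\setminus S).$$

We choose the estimates in order of increasing $|S|$ by rounding the right-hand sides of (14) up to $\Gamma$. They exceed $\hat y(S)$ and $\hat z(S)$ by a factor of at most $\theta^{|S|}\le1+\delta$. Therefore, $\tilde t_S\le(1+4\delta)t_S(d^*)$ on all sides that $\alpha^{\mathcal K}$ enters. The claim follows from (c) and Lemma 7. □

It remains to optimize over configurations and dual flows together. Rounding the dual flow arc by arc would create imbalances, which (4) multiplies by possibly large potential bounds. We avoid this by rescaling the dual flow on entire subtrees.

**Lemma 10.** *For a fixed guess, one can decide in time polynomial in the input size and $1/\varepsilon$ whether a configuration exists. If so, one can compute within the same time bound a configuration $\tilde t$ and a vector $\alpha$ such that*

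$$\hat L(\alpha,\tilde t)\ge\frac{\hat L(\alpha',\tilde t')}{1+\delta}$$

*for every configuration $\tilde t'$ and every integral $\alpha'$ with $\|\alpha'\|_\infty\le k\|w\|_1$ and $\hat L(\alpha',\tilde t')\ge0$.*

*Proof.* Root the tree at a leaf, and let $S_v$ be the node set of the subtree of $v$. A *state* $(\beta,E,\kappa)$ of $v$ consists of

- the dual flow $\beta\in\Gamma\cup(-\Gamma)$ into $S_v$,
- the four estimates $E$ for the two sides of the parent arc of $v$, and
- the sum $\kappa$ of the integers in (13) over $S_v$.

Let $h(\beta,E)$ be the term of the parent arc in $\hat L$. At the root, $\beta=0$, and both $E$ and this term are absent. From the leaves upward, we compute

$$F_v(\beta,E,\kappa):=\max\Big\{h(\beta,E)+h_v\Big(\beta-\sum_u\lambda_u\beta_u\Big)+\sum_u\lambda_uF_u(\beta_u,E_u,\kappa_u)\Big\}.\tag{15}$$

Here, $u$ ranges over the at most two children of $v$. The maximum is taken over $d'_v\in D_v$, factors $\lambda_u\in[0,1]$, and attainable states of the children. We require that the inequalities (14) at $v$ hold and that $\kappa=\lfloor(d'_v-d_v^H)/\mu\rfloor+\sum_u\kappa_u$. A state is *attainable* if such a choice exists. At the root, we select the best attainable state that satisfies (13).

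There are polynomially many states. For fixed states, the objective in (15) is concave in $\lambda$ with at most two linear pieces. An optimal $\lambda$ is therefore found among a constant number of points that depend only on $\beta$ and the $\beta_u$. Every table entry is a sum of $O(n)$ products of $O(n)$ rationals of polynomial size. Hence, the running time is polynomial.

Multiplying the dual flow by $\lambda\in[0,1]$ multiplies the pipe and node terms of $\hat L$ by $\lambda$. The term of a controllable element is concave and vanishes at zero, so it becomes at least $\lambda$ times its old value. We now trace back the optimal choices and, at each node, scale the dual flow on each child's subtree and parent arc by $\lambda_u$. By induction, this gives a configuration and a vector $\alpha$ whose value $\hat L(\alpha,\tilde t)$ is at least the selected root entry.

Conversely, let $\tilde t'$ and $\alpha'$ be as in the statement. Let $\beta'_v$ be the flow of $\alpha'$ into $S_v$, and let $L_v$ be the sum of the terms of $\hat L(\alpha',\tilde t')$ on the subtree and the parent arc of $v$. From the leaves upward, let $\rho_v\le1$ be the largest number that is at most $\rho_u$ for all children $u$ and satisfies $\rho_v|\beta'_v|\in\Gamma$. Then $\rho_v\ge\theta^{-|S_v|}\ge1/(1+\delta)$.

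Using $\lambda_u=\rho_v/\rho_u$ in (15), we obtain by induction

$$F_v(\rho_v\beta'_v,E_v,\kappa_v)\ge\rho_vL_v,$$

where $E_v$ and $\kappa_v$ are taken from the given configuration. At the root, this is the claim. □

The complete method is stated in Algorithm 1.

> **Algorithm 1:** Approximation of the worst-case operating cost on a tree.
>
> **Input:** A robust feasible network that satisfies Assumption 2, and $\varepsilon\in(0,1)$.
>
> 1. Let $\mathcal D$ be the set of all anchors that belong to $U$.
> 2. For every guess $(d^H,\eta,j^-,j^+)$, apply Lemma 10. If a configuration is found, convert it into a load by Lemma 9 and add this load to $\mathcal D$.
> 3. Compute $c(d)$ for all $d\in\mathcal D$ by linear programming, and return a load of largest cost.

**Theorem 11.** *For a robust feasible network that satisfies Assumption 2, Algorithm 1 returns a load $d\in U$ with $c(d)\ge(1-\varepsilon)\psi$. Its running time is $n^{O(1/\varepsilon)}$ times a polynomial in the input size and $1/\varepsilon$.*

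*Proof.* The running time follows from Lemma 10 and the number of guesses. In the first case of Lemma 8, Step 1 finds a suitable load. In the second case, consider the guess given there. The vector $\alpha^{\mathcal K}$ is integral and bounded by $k\|w\|_1$. By Lemmas 2, 9, and 10, the load found for this guess satisfies

$$c(d)\ge L(\alpha,d)\ge\hat L(\alpha,\tilde t)\ge\frac{1-2/K-4Ck\delta}{1+\delta}\,\psi\ge(1-2/K-5Ck\delta)\,\psi.$$

By (8), this is at least $(1-\varepsilon)\psi$. □

Only the anchors make the exponent depend on $\varepsilon$. Two of them suffice if one node can absorb every imbalance, as a source of unlimited supply does.

**Corollary 12.** *Suppose in addition that there is a node $s$ such that every choice of the other loads within their intervals can be balanced at $s$. Then $\psi$ admits an FPTAS.*

*Proof.* Widening the interval of $s$ does not change $U$. We widen it at both ends by the total length of all intervals. Then $y_s^*\ge Y/2$ and $z^*_s\ge Z/2$. At the scale $\eta_0$, the node $s$ thus lies in no high and no low side, so it is both lowerable and raisable. By the proof of Lemma 8, only the anchors $d^-$ and $d^+$ are needed. □

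## 5. Hardness on Tree-Shaped Networks

We finally address Question iii. Section 5.1 retains Assumption 2, whereas Section 5.2 drops its condition on the thresholds.

**5.1. Nonbinding Thresholds.** In *robust arc sizing*, each pipe has a finite list of coefficients $\Lambda_a$ with associated construction costs. One selects a coefficient for every pipe such that the network is robust feasible and the sum of the construction cost and $\psi$ is minimal. This is a special case of the design problem (8) in [14]. For $w=0$, its decision version belongs to NP under Assumption 2, by Lemmas 1 and 6.

**Theorem 13.** *Under Assumption 2, computing $\psi$ is NP-hard, and there is no FPTAS unless P = NP. Moreover, robust arc sizing is $\Sigma_2^p$-hard, even with a single source, at most two coefficients per pipe, and all designs robust feasible.*

*Proof.* Let $a_1,\dots,a_N$ be positive integers, let $0\le p\le N$, and let $B$ be an integer with $0\le B\le\sum_ia_i$. It is $\Sigma_2^p$-complete to decide whether there are $\xi_1,\dots,\xi_p\in\{0,1\}$ such that $\sum_{i=1}^Na_i\xi_i\ne B$ for all $\xi_{p+1},\dots,\xi_N\in\{0,1\}$ [3]. For $p=0$, this is the complement of the subset sum problem.

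Let $\mu:=1/(N+1)$ and $\Pi:=2^r(1+\max_ia_i)^r$. A source with fixed potential $\Pi$ injects exactly $B+N$ into $N$ branches. Branch $i$ consists of a pipe, a compressor, a control valve, and a sink with withdrawal $d_i\in[1,1+a_i]$. Both elements have range $\Pi$ and threshold zero, so they are always available.

For $i>p$, the pipe has $\Lambda_i=1$. For $i\le p$, we may choose at no cost between $\Lambda_i=1$, which encodes $\xi_i=0$, and $\Lambda_i=2^r$, which encodes $\xi_i=1$. Let $\bar\Lambda_i$ be the largest available coefficient, and set

$$\ell^-:=(1+\mu)^r,\qquad\ell_i^+:=\bar\Lambda_i(1+a_i-\mu)^r.$$

The potential of the sink has to lie in $[\Pi-\ell_i^+,\,\Pi-\ell^-]$, and those of the inner nodes in $[0,\Pi]$. Every design is robust feasible. We choose the prices such that branch $i$ costs

$$\frac{[\ell^--\Lambda_id_i^r]_+}{\ell^--1}+\frac{[\Lambda_id_i^r-\ell_i^+]_+}{\bar\Lambda_i(1+a_i)^r-\ell_i^+}.$$

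For $i>p$, we call both ends of $[1,1+a_i]$ *expensive*. For $i\le p$, only the end $1+a_i\xi_i$ is expensive. In all cases, the cost of the branch is at most one and equals one at an expensive end. It vanishes at distance $\mu$ or more from the expensive ends.

If the design extends to a solution of $\sum_ia_i\xi_i=B$, then the load $d_i=1+a_i\xi_i$ shows $\psi=N$. Conversely, suppose that all branches have positive cost for some load. Moving each $d_i$ to the nearby expensive end changes the total by less than $N\mu<1$. By integrality, this gives such an extension. Hence, $\psi\le N-1$ if no extension exists.

This proves the $\Sigma_2^p$-hardness. For $p=0$, an approximation with $\varepsilon=1/(2N)$ decides the subset sum problem, which proves the other claims. □

Consequently, the compact model of [13] cannot be extended to operating cost. Unless NP $=\Sigma_2^p$, no mixed-integer linear program with the same optimal value can be constructed in polynomial time.

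**5.2. Binding Thresholds.** In the last proof, violating the subset sum equation loses only one of $N$ branches. Thresholds make it possible to repeat this loss on every level of a tree.

**Theorem 14.** *Fix an integer $r\ge1$ and a constant $\rho\ge1$. Unless FPT = W[1], no polynomial-time algorithm approximates $\psi$ within $\rho$ on robust feasible trees with box uncertainty, exponent $r$, and arbitrary thresholds. This holds even if all elements are compressors of price zero or one.*

*Proof.* We use the following problem. Given nonempty sets $X_1,\dots,X_p\subseteq\{1,\dots,B\}$ with $B\ge p\ge2$, decide whether $x_1+\dots+x_p=B$ for some $x_i\in X_i$.

This problem is W[1]-hard with parameter $p$, by a standard reduction from the multicolored clique problem [5]. Number the vertices $1,\dots,N-1$, and use base $2N$ with one digit for every ordered pair of distinct colors. A vertex $u$ of color $i$ has the digit $u$ in all positions $(i,j)$. An edge $uv$ with colors $i$ and $j$ has the digits $N-u$ and $N-v$ in positions $(i,j)$ and $(j,i)$. There is one set for each color and one for each pair of colors, and all digits of $B$ equal $N$. No carries occur, so the solutions correspond to multicolored cliques.

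Choose $D$ with $(p/(p-1))^D>\rho$, and set $\mu:=1/p$ and $Q:=p^DB+1$. All flows below will have modulus at most $Q-1$.

For $X=\{x_1<\dots<x_s\}\subseteq\{1,\dots,B\}$, let $x_{s+1}:=Q$. A *filter* for $X$ is a pipe with $\Lambda=1$, followed by $s$ compressors of price zero, with no loads in between. The $j$th compressor has threshold $x_j$ and range $\Phi(x_{j+1})-\Phi(x_j)$. For a flow $q$, let $j$ be the smallest index with $x_j\ge q$. Exactly the first $j-1$ compressors are available. The smallest possible potential drop across the filter is thus $\Phi(x_1)$ minus the *surplus*

$$\Phi(x_j)-\Phi(q)\ge0.$$

The surplus vanishes for $q\in X$. We call the filter *matched* if its surplus is less than $\mu$. Since $\Phi(x_j)-\Phi(x_j-\mu)\ge\mu$, a matched filter has $x_j-\mu<q\le x_j$, and then $x_j\in X$.

Now take a complete $p$-ary tree of depth $D$, with one network node for each vertex. The node of an inner vertex is a source with injection in $[0,B]$. A filter for $\{B\}$ leads from it to a junction without load, and a filter for $X_i$ leads from the junction to the $i$th child. The node of a leaf has no load. It is followed by a compressor of price $1$, range $\mu$, and threshold $0$, which leads to a sink with withdrawal in $[1,B]$. Since $B\ge p$, the resulting box is nonempty.

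We fix the potential of the root at $\Pi:=(4D+1)Q^r$. The lower bound of a sink is

$$\Pi+\mu-\sum\Phi(\min X),$$

where the sum ranges over the filters between the root and this sink. All remaining lower and upper bounds are $0$ and $2\Pi$, and they are never violated. It is therefore optimal to run all available free compressors at full range. A sink then costs $[\mu-\text{total surplus on its path}]_+$. In particular, the network is robust feasible.

Suppose that $x_1+\dots+x_p=B$ with $x_i\in X_i$. Let the root inject $B$, let every inner $i$th child inject $B-x_i$, and let the sink behind every $i$th leaf child withdraw $x_i$. All surpluses vanish, so $\psi=\mu p^D$.

Suppose that there is no solution. If all $p+1$ filters at a junction were matched, flow conservation would give $|x_1+\dots+x_p-B|<p\mu=1$ for some $x_i\in X_i$, which is impossible. Hence, from every inner vertex, at most $p-1$ children are reached through matched filters. At most $(p-1)^D$ sinks have positive cost, and $\psi\le\mu(p-1)^D$.

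The two values differ by a factor of more than $\rho$. Since $D$ depends only on $p$ and $\rho$, the network has size $f(p)$ times a polynomial in the input size. A polynomial-time approximation within $\rho$ would thus imply FPT = W[1]. □

## 6. Conclusion

We have shown that verifying robust optimality can be much harder than verifying robust feasibility, although the two bilevel problems look alike. If no controllable element lies on a cycle, feasibility problems determine the worst-case operating cost up to the number of priced elements. On meshed linear networks, this factor is essentially the best possible in polynomial time unless P = NP. On trees with box uncertainty, an integer exponent, and nonbinding thresholds, the cost can be approximated arbitrarily well. Under standard complexity assumptions, neither the tree structure nor the condition on the thresholds can be dropped.

The bounds of Theorem 3 only require a problem that the algorithm of [14] already solves. The running time of Algorithm 1, in contrast, is a polynomial of high degree, and we have not tested either method computationally. Two questions remain open. We do not know whether trees with binding thresholds admit a factor of $k^\varepsilon$ for every $\varepsilon>0$. Moreover, our scheme relies on exact rational arithmetic and therefore does not cover the fractional exponent of water networks.
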